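# The price of universality in Lipschitz optimization with level set bounds

Claude

*Autonomous unpublished manuscript*

## Summary

A universal optimization method has the optimal rate on many classes at once, but it may need more function values than a method made for one class. Horn's classes consist of the $L$-Lipschitz functions on $[0,1]^d$ whose $\delta$-level sets have volume at most $D\delta^{d/2}$ for $\delta\le\varrho$. We determine, up to a factor depending only on $d$, all overheads $\Phi(L,D)$ that can be attained on these classes as the number of function values tends to infinity. The criterion is that the sums of $1/\Phi$ along certain chains in the $(L,D)$-plane are bounded. It is the same for deterministic and randomized methods.

The upper bound comes from one elimination algorithm. For every finite list of nonempty Lipschitz classes with arbitrary level set bounds and error levels, this algorithm is optimal up to absolute factors in the cost and in the Lipschitz constants.

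## Introduction

We want to approximate the minimum of a function $f:[0,1]^d\to\mathbb R$ from $n$ function values. Horn (2005) considers the class $F_{L,D,\varrho}$ of all $f$ that are $L$-Lipschitz in the maximum norm and satisfy

$$\lambda(A(f,\delta))\le D\delta^{d/2}\quad(0\le\delta\le\varrho),\qquad A(f,\delta):=\{x: f(x)\le\min f+\delta\},$$

where $\lambda$ is the Lebesgue measure. He shows that a small error $\varepsilon$ costs of the order of $DL^d\varepsilon^{-d/2}$ function values. He also constructs a method that has this order in $\varepsilon$ without knowing any parameter. For $L\ge1$, its cost bound is larger by a factor of order $L^{3d}$ at best. We ask how far this overhead can be reduced. There are two main answers.

- We characterize the attainable overheads on every set of pairs $(L,D)$.
- We give one algorithm that is nearly optimal for every finite list of nonempty Lipschitz classes with level set bounds. This statement is not asymptotic.

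We describe the first answer more precisely. Put

$$a:=D^{2/d},\qquad \kappa:=La .$$

A finite sequence of pairs $(L_i,D_i)$ is a *chain* if

$$\kappa_l\ge2\kappa_i\quad\text{and}\quad a_l\le 2a_i\qquad\text{for all } i<l .$$

For a set $S\subset(0,\infty)^2$ of pairs and $\Phi:S\to(0,\infty)$ let

$$W(\Phi):=\sup_{\text{chains in }S}\ \sum_i\frac1{\Phi(L_i,D_i)} .$$

Theorem 3.3.1 says that some constant multiple of $\Phi$ is attainable as an asymptotic overhead if and only if $W(\Phi)<\infty$.

The criterion tells us which side information can replace the Lipschitz constant. Suppose that $L\ge1$ is unknown and $a=L^\beta$ with a known $\beta$. A bounded overhead is then impossible exactly for $-1<\beta\le0$. So it is not enough to know $D$, while it is enough to know that $D$ is a given positive power of $L$.

Chapter 1 fixes the notions, Chapter 2 presents the algorithm, and Chapter 3 contains earlier work and the optimality results. In Chapter 4 we give examples and two further lower bounds. On the line $a=L$, an overhead of exact order $\log\log n$ appears if $\varrho$ is as small as the budget $n$ permits. If the exponent $d/2$ is known only to lie in an interval, a bounded overhead requires $\log L$ to be bounded.

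# Chapter 1. The function classes

## 1.1 Level set bounds

We write $\|\cdot\|$ for the maximum norm. For $L>0$ and a nondecreasing $V:[0,\infty)\to[0,\infty]$, let $F_{L,V}$ be the class of $L$-Lipschitz functions on $[0,1]^d$ with

$$\lambda(A(f,\delta))\le V(\delta)\qquad\text{for all }\delta\ge0 .$$

The set $A(f,\delta)$ contains all points of the domain within distance $\delta/L$ of a minimizer. So a nonempty class has

$$V(\delta)\ge\min\{1,\delta/L\}^d. \tag{1.1}$$

Let $0<\gamma<1$. If $V(\delta)=D\delta^{\gamma d}$ for $\delta\le\varrho$ and $V(\delta)=\infty$ otherwise, we write $F^\gamma_{L,D,\varrho}$. Horn's class $F_{L,D,\varrho}$ is the case $\gamma=1/2$.

## 1.2 Cost, error and overhead

A method $Y$ evaluates $f$ at adaptively chosen points and returns a point $Y(f)$, which need not be one of them. Methods may be randomized, with the usual measurability, unless we call them deterministic. The *cost* is the largest number of function calls for any continuous $f$. It is no restriction to include functions outside the classes, since a method can always be stopped after $n$ calls. The *error* on a class $F$ is

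$$\Delta(Y,F):=\sup_{f\in F}\mathbb E\,[f(Y(f))-\min f].$$

**Definition 1.2.1.** Let $Y_n$ have cost at most $n$. The sequence $(Y_n)$ has *overhead* $\Phi$ on $S$ if, for all $(L,D)\in S$ and $\varrho>0$,

$$\Delta(Y_n,F_{L,D,\varrho})\le L^2\Big(\frac{D\,\Phi(L,D)}{n}\Big)^{2/d}\qquad\text{for } n\ge n_0(L,D,\varrho).$$

In other words, $\Phi\cdot DL^d\varepsilon^{-d/2}$ calls suffice for small $\varepsilon$.

**Definition 1.2.2.** A *requirement* is a triple $(L,V,\varepsilon)$ with $\varepsilon>0$. A method *meets* it if its error on $F_{L,V}$ is at most $\varepsilon$. A *specification* is a finite set of requirements, all of which are to be met.

# Chapter 2. An optimization algorithm

## 2.1 Definition and error bound

Horn's universal method performs separate runs for increasing Lipschitz constants. We perform one run in which the constant decreases. A class is dropped when its error level has been reached or when the data contradict it.

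Let $R$ be a specification and $h_j:=2^{-j}$. The algorithm $U(R)$ starts with $R_{-1}:=R$ and $\mathcal C_0:=\{[0,1]^d\}$. For $j=0,1,\dots$ it performs the following step.

> **step($j$)**
>
> 1. Evaluate $f$ at the midpoints of the cubes in $\mathcal C_j$, which have side $h_j$. Let $y_j$ be the least value found in steps $0,\dots,j$. Let $N_j(s)$ be the number of cubes in $\mathcal C_j$ with midpoint value at most $y_j+s$.
> 2. Let $R_j$ consist of those $(L,V,\varepsilon)\in R_{j-1}$ that pass three tests:
>    - (a) $Lh_j>2\varepsilon$;
>    - (b) $f$ is $L$-Lipschitz on the points evaluated so far;
>    - (c) $N_j(s)\,h_j^d\le V(s+Lh_j)$ for all $s\ge0$.
> 3. If $R_j=\emptyset$, return a point with value $y_j$. Otherwise choose $q_j=(L_j,V_j,\varepsilon_j)\in R_j$ with the largest Lipschitz constant.
> 4. Divide every cube of $\mathcal C_j$ with midpoint value at most $y_j+L_jh_j$ into $2^d$ equal cubes. These form $\mathcal C_{j+1}$.

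Test (c) has to be checked only at the finitely many jumps of $N_j$. The algorithm terminates because of (a).

**Lemma 2.1.1.** *The algorithm $U(R)$ meets $R$.*

*Proof.* Let $q=(L,V,\varepsilon)\in R$, let $f\in F_{L,V}$, and let $x^*$ be a minimizer. Suppose that $q\in R_{j-1}$ and that a cube $Q\in\mathcal C_j$ contains $x^*$. This is true for $j=0$.

The midpoint value of $Q$, and hence $y_j$, is at most $\min f+Lh_j/2$. So the cubes counted by $N_j(s)$ lie in $A(f,s+Lh_j)$. Thus $q$ passes (c), and it clearly passes (b). If it fails (a), then $y_j\le\min f+\varepsilon$ and we are done. Otherwise $q\in R_j$ and $L_j\ge L$. Then $Q$ is divided, and the supposition holds for $j+1$. □

Let $J$ be the last index with $R_J\neq\emptyset$, and put $m_j:=N_j(L_jh_j)$. The number of function calls is $1+2^d\sum_{j=0}^Jm_j$. For $j\le l\le J$ we have $q_l\in R_j$, and therefore $L_l\le L_j$.

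## 2.2 The cost for Horn's classes

Now let all requirements concern Horn's classes. We denote the parameters of $q_j$ by $a_j,\kappa_j,\varrho_j$, and so on. A requirement chosen in step $l$ has passed test (c) in every step $j\le l$. Taking $s=L_jh_j$ gives

$$m_j\le\Big(\frac{2a_lL_j}{h_j}\Big)^{d/2}\qquad\text{if } j\le l\le J\text{ and }2L_jh_j\le\varrho_l. \tag{2.1}$$

We use the constant $c:=(1-2^{-d/2})^{-1}$. It satisfies $c^2\le6+4\sqrt2<11.66$.

**Theorem 2.2.1.** *Let $R$ consist of requirements for classes $F_{L,D,\varrho}$ with a common $\varrho$ and with $L\le\Lambda$. Let $T$ be the largest sum of the numbers $DL^d\varepsilon^{-d/2}$ over a sequence of requirements whose pairs $(L,D)$ form a chain. Then*

$$\operatorname{cost}U(R)\le1+2(4\Lambda/\varrho)^d+c^2\,8^{d/2}\,T .$$

*Proof.* Since $m_j\le2^{jd}$, the indices with $2\Lambda h_j>\varrho$ contribute at most $2(2\Lambda/\varrho)^d$ to $\sum m_j$.

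For the other indices put $b_j:=\min_{j\le l\le J}a_l$, which is nondecreasing in $j$. We split these indices into the sets

$$I_r:=\{j:\ 2^rb_j\le a_j<2^{r+1}b_j\},\qquad r=0,1,\dots$$

For $j\in I_r$, inequality (2.1) gives

$$m_j\le(2b_jL_j/h_j)^{d/2}\le2^{-rd/2}(2\kappa_j/h_j)^{d/2}. \tag{2.2}$$

Fix $r$ with $I_r\ne\emptyset$ and mark the largest index in $I_r$. After marking $j$, mark the largest $i<j$ in $I_r$ with $\kappa_i\ge2\kappa_j$, as long as there is one. For all $i<j$ in $I_r$ we have

$$a_i<2^{r+1}b_i\le2^{r+1}b_j\le2a_j.$$

So the marked indices, in the order of marking, give a chain.

Assign each $i\in I_r$ to the least marked $j\ge i$. Then $\kappa_i<2\kappa_j$. Summing over the $i$ assigned to $j$ and using test (a), we get

$$\sum_i\Big(\frac{2\kappa_i}{h_i}\Big)^{d/2}\le c\Big(\frac{4\kappa_j}{h_j}\Big)^{d/2}\le c\Big(\frac{2\kappa_jL_j}{\varepsilon_j}\Big)^{d/2}=c\,2^{d/2}D_jL_j^d\varepsilon_j^{-d/2}.$$

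With (2.2) it follows that $\sum_{j\in I_r}m_j\le2^{-rd/2}c\,2^{d/2}T$. We sum over $r$ and multiply by $2^d$. □

# Chapter 3. Optimality results

## 3.1 Some known results

Subdivision with a known Lipschitz constant was analyzed under a level set condition by Perevozchikov (1990). For a single class, $U(R)$ is essentially his method. Horn (2005, 2006) proves matching lower bounds for $F_{L,D,\varrho}$, in the dissertation also for randomized methods. These bounds concern one class at a time.

Methods that need no Lipschitz constant were given by Jones, Perttunen, Stuckman (1993), Munos (2011), Malherbe, Vayatis (2017), and Bartlett, Gabillon, Valko (2019). The bounds of the last paper hold under weak local assumptions and lose logarithmic factors in $n$.

For methods that must guarantee their error on all $L$-Lipschitz functions, Bachoc, Cesari, Gerchinovitz (2021) relate the cost for a fixed $f$ to $L^d\int(f-\min f+\varepsilon)^{-d}$. Zhao (2026) removes a logarithmic gap from their lower bound by adding up the contributions of all scales. Both lower bounds assume that the Lipschitz constant of $f$ is less than $L$. We use the same kind of cone-shaped perturbations. In our setting the perturbations belong to different classes, and each must obey the level set bound of its own class.

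Sharing a budget among countably many methods with summable weights is a standard device, see Levin (1973). Bentley, Yao (1976) show that such a summability condition is necessary in unbounded search. Carpentier, Locatelli (2016) prove a logarithmic price of adaptation for bandits by comparing one instance with alternatives of different difficulty. We use this idea too, together with the fooling argument of Bakhvalov (1959).

We know of no earlier description of the attainable overheads in $(L,D)$, and of no earlier optimality theorem for arbitrary specifications.

## 3.2 A lower bound for several classes

**Lemma 3.2.1.** *Let $g\ge0$ be continuous, and let $Q_1,\dots,Q_M\subset[0,1]^d$ be cubes with disjoint interiors. Let $f_\nu$ be continuous, equal to $g$ outside the interior of $Q_\nu$, and with $\min f_\nu<0$. For every method of cost at most $n$ there is a $\nu$ such that the error for $f_\nu$ is at least $(1-\frac{n+1}M)\,|\min f_\nu|$.*

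*Proof.* Apply the method to $g$. The evaluation points and the output hit at most $n+1$ of the interiors. So for some $\nu$ the interior of $Q_\nu$ is hit with probability at most $(n+1)/M$. If it is not hit, the run for $f_\nu$ is the same, and $f_\nu$ is nonnegative at the output. □

The next lemma builds one function $g$ that can be perturbed into each of several classes. Let $F_i:=F^{\gamma_i}_{L_i,D_i,\varrho_i}$ and $0<\varepsilon_i\le\varrho_i$ for $i=1,\dots,k$. Put

$$\phi_i(r):=(r/D_i^{1/d})^{1/\gamma_i},\qquad t_i:=\phi_i^{-1}(\varepsilon_i)=D_i^{1/d}\varepsilon_i^{\gamma_i},\qquad L_*:=\min_iL_i .$$

**Lemma 3.2.2.** *Assume that*

- *(S1) $t_i\le t_{i+1}/2$ for $i<k$, and $t_k\le1$;*
- *(S2) $\min\{\varrho_l,\phi_l(t_i)\}\le2\varepsilon_i$ for $l<i$;*
- *(S3) $(2\varrho_i)^{1-\gamma_i}\le\frac12\gamma_iD_i^{1/d}L_*$ for all $i$.*

*If a method of cost at most $n$ has error less than $\varepsilon_i/2$ on $F_i$ for every $i$, then*

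$$M:=(2^d-1)\sum_{i=1}^k\Big\lfloor\frac{L_it_i}{12\,\varepsilon_i}\Big\rfloor^d<2(n+1).$$

For $\gamma_i=1/2$, condition (S3) reads $\varrho_i\le a_iL_*^2/32$.

*Proof.* Condition (S3) says that $\phi_i'\le L_*/2$ wherever $\phi_i\le2\varrho_i$. Hence

$$g(x):=\max_{1\le l\le k}\ \min\big\{\varrho_l,\ (\phi_l(\|x\|)-\varepsilon_l)_+\big\}$$

is Lipschitz with constant $L_*/2$. On $[0,t_i]^d$ the terms with $l\ge i$ vanish. So $0\le g\le2\varepsilon_i$ there, by (S2).

The shells $[0,t_i]^d\setminus[0,t_i/2)^d$ have disjoint interiors by (S1). The $i$-th shell consists of $2^d-1$ cubes of side $t_i/2$. We pack it with cubes of side $6\varepsilon_i/L_i$. Altogether we obtain $M$ cubes. For such a cube $Q$ in shell $i$, with midpoint $z$, let

$$f_Q(x):=\min\{g(x),\ L_i\|x-z\|-\varepsilon_i\}.$$

The cone equals $2\varepsilon_i\ge g$ on the boundary of $Q$, and it grows faster than $g$ along rays from $z$. So $f_Q=g$ outside the interior of $Q$. Furthermore, $f_Q$ is $L_i$-Lipschitz with minimum $-\varepsilon_i$.

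We check the level sets. For $\delta<\varepsilon_i$, the set $A(f_Q,\delta)$ is a cube of side $2\delta/L_i$. By (S3) this side is at most $\phi_i^{-1}(\delta)$. Now let $\varepsilon_i\le\delta\le\varrho_i$ and $x\in A(f_Q,\delta)$. Then either $x\in Q\subset[0,t_i]^d$, or $g(x)\le\delta-\varepsilon_i<\varrho_i$. In both cases $\phi_i(\|x\|)\le\delta$. Consequently,

$$\lambda(A(f_Q,\delta))\le\phi_i^{-1}(\delta)^d=D_i\delta^{\gamma_id}\qquad(0\le\delta\le\varrho_i),$$

and $f_Q\in F_i$. If $M\ge2(n+1)$, Lemma 3.2.1 gives an error of at least $\varepsilon_i/2$ on some $F_i$. □

## 3.3 The attainable overheads

**Theorem 3.3.1.** *Let $S\subset(0,\infty)^2$ and $\Phi:S\to(0,\infty)$ be arbitrary.*

1. *If a sequence of deterministic or randomized methods has overhead $\Phi$ on $S$, then $W(\Phi)\le12\cdot72^{d/2}$.*
2. *If $W(\Phi)\le(12\cdot8^{d/2})^{-1}$, then some sequence of deterministic methods has overhead $\Phi$ on $S$.*

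*Proof.* Write $E:=L^2a\,\Phi^{2/d}$, so that the error bound in question is $En^{-2/d}$.

*1.* Fix a chain $(L_i,D_i)_{i\le k}$ in $S$ and a number $\theta>1$. Put $\varepsilon_i:=2\theta E_in^{-2/d}$ and $t_i:=\sqrt{a_i\varepsilon_i}$. The ratios $t_i/t_l$ do not depend on $n$, and

$$\frac{L_it_i}{\varepsilon_i}=\frac{\kappa_i}{t_i}=\frac1{\sqrt{2\theta}}\Big(\frac n{\Phi_i}\Big)^{1/d}. \tag{3.1}$$

The $t_i$ need not increase, so we thin out the chain. Mark $k$. After marking $l$, mark the largest $i<l$ with $t_i\le t_l/2$, as long as there is one.

Let $i$ be unmarked, and let $l$ be the least marked index above it. Then $t_i>t_l/2$ and $\kappa_i\le2^{i-l}\kappa_l$. By (3.1), $1/\Phi_i\le2^{d(1+i-l)}/\Phi_l$. Summing the geometric series gives

$$\sum_{i=1}^k\frac1{\Phi_i}\le3\sum_{i\text{ marked}}\frac1{\Phi_i}. \tag{3.2}$$

We apply Lemma 3.2.2 to the marked indices, with $\gamma_i=1/2$ and a fixed common $\varrho$ that is small enough for (S3). For large $n$ we have $\varepsilon_i\le\varrho$ and (S1). For $l<i$, the chain property gives $\phi_l(t_i)=\varepsilon_ia_i/a_l\le2\varepsilon_i$, which is (S2). For large $n$ the errors are at most $E_in^{-2/d}<\varepsilon_i/2$.

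We divide the conclusion of the lemma by $n$ and let $n\to\infty$. With (3.1) this yields

$$(1-2^{-d})\,(72\theta)^{-d/2}\sum_{i\text{ marked}}\frac1{\Phi_i}\le2 .$$

Now use (3.2) and let $\theta\downarrow1$.

*2.* Define $\theta$ by $\theta^{2d}=1.02$. Split the parameter plane into the cells

$$\theta^{u-1}<L\le\theta^u,\qquad\theta^{v-1}<a\le\theta^v\qquad(u,v\in\mathbb Z).$$

Since $1/\Phi\le W(\Phi)$, the function $E$ has a positive infimum on each cell that meets $S$. In each such cell choose a pair $(L',D')\in S$ at which $E$ is at most $\theta$ times this infimum. Enumerate these representatives.

Let $\Lambda_n:=n^{1/(4d)}$. Among the first $n$ representatives, take those with $\theta L'\le\Lambda_n$. Each of them contributes the following requirement to a specification $R^{(n)}$:

$$L=\theta L',\qquad a=\theta a',\qquad\varrho=1/\Lambda_n,\qquad\varepsilon=\theta^{-1}E(L',D')\,n^{-2/d}.$$

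For this requirement, $DL^d\varepsilon^{-d/2}=1.02\,n/\Phi(L',D')$. Multiplying all $L$ and $a$ by $\theta$ does not change which sequences are chains. So Theorem 2.2.1 gives

$$\operatorname{cost}U(R^{(n)})\le1+2\cdot4^d\sqrt n+\frac{11.66\cdot1.02}{12}\,n .$$

This is at most $n$ for large $n$, and for these $n$ we put $Y_n:=U(R^{(n)})$. The finitely many other $Y_n$ are arbitrary.

Let $(L,D)\in S$ have the representative $(L',D')$, and let $\varrho>0$. For large $n$, the corresponding requirement belongs to $R^{(n)}$ and its class contains $F_{L,D,\varrho}$. By Lemma 2.1.1 the error is at most $\theta^{-1}E(L',D')n^{-2/d}\le E(L,D)n^{-2/d}$. □

**Remark 3.3.2.** In terms of the error, the two parts differ by the factor $576\cdot144^{2/d}$. This factor is bounded independently of $d$, $S$ and $\Phi$.

## 3.4 Optimality for arbitrary specifications

For general bounds $V$, we use the run of $U(R)$ itself to construct the fooling functions. Let $R^*$ arise from $R$ by replacing each $(L,V,\varepsilon)$ with $(72L,V,\varepsilon)$.

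**Theorem 3.4.1.** *Let $R$ be a specification whose classes are nonempty. If a deterministic or randomized method of cost at most $n$ meets $R^*$, then*

$$\operatorname{cost}U(R)\le3(n+1).$$

*Proof.* Run $U(R)$ on any continuous $f$. We may assume $R_0\ne\emptyset$, since otherwise there is only one call. The cubes of the run form a tree in which every inner node has $2^d$ children. Its $M$ leaves have disjoint interiors, and there are fewer than $2M$ calls.

Let $z$ range over the points evaluated in steps $0,\dots,J$, and put

$$g(x):=\min_z\big(f(z)-y_J+L_J\|x-z\|\big).$$

This function is nonnegative and $L_J$-Lipschitz. By test (b), it equals $f-y_J$ at all these points.

*a) The level sets of $g$.* We claim that

$$\lambda(\{g\le s\})\le V_j\big(4s+\tfrac32L_jh_j\big)\qquad(s\ge0,\ 0\le j\le J). \tag{3.3}$$

Let $i\le j$ be the largest index such that $\mathcal C_i$ covers $\{g\le s\}$. If a cube of $\mathcal C_i$ with midpoint $z$ meets this set, then

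$$f(z)-y_i\le g(z)\le s+L_jh_i/2. \tag{3.4}$$

The requirement $q_j$ passed test (c) in step $i$. Hence $\lambda(\{g\le s\})\le V_j(s+\frac32L_jh_i)$. This proves (3.3) if $i=j$.

If $i<j$, some undivided cube of $\mathcal C_i$ meets the set. Its midpoint satisfies $f(z)-y_i>L_ih_i\ge L_jh_i$. Then (3.4) gives $L_jh_i<2s$, and (3.3) follows again.

*b) The fooling functions.* Let $Q$ be a leaf, say $Q\in\mathcal C_{j+1}$ with $0\le j\le J$, and put $\tau:=L_jh_j$. The value $y_J$ was either found by step $j$, or it is attained in a cube of $\mathcal C_j$. In both cases $y_j\le y_J+\tau/2$. The parent of $Q$ has midpoint value at most $y_j+\tau$. Therefore $g\le2\tau$ on $Q$. With the midpoint $z_Q$ of $Q$, define

$$f_Q(x):=\min\{4g(x),\ 72L_j\|x-z_Q\|-10\tau\}.$$

On the boundary of $Q$ we have $\|x-z_Q\|=h_j/4$, so the cone equals $8\tau\ge4g$ there. As before, $f_Q=4g$ outside the interior of $Q$. The function $f_Q$ is $72L_j$-Lipschitz with minimum $-10\tau$.

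For $\delta<10\tau$, the set $A(f_Q,\delta)$ is a subcube of $Q$ of side $\delta/(36L_j)$. Its volume is at most $V_j(\delta)$ by (1.1).

For $\delta\ge10\tau$, a point of $A(f_Q,\delta)$ lies in $Q$ or satisfies $4g\le\delta-10\tau$. In both cases $g\le(\delta-2\tau)/4$ at this point. So the volume is at most $V_j(\delta)$ by (3.3). We conclude that $f_Q\in F_{72L_j,V_j}$.

*c) Counting.* The given method has error at most $\varepsilon_j$ for $f_Q$. By test (a), $\varepsilon_j<\tau/2=|\min f_Q|/20$. Lemma 3.2.1, applied to $4g$ and the leaves, gives $1-(n+1)/M<1/20$. Hence $2M<\frac{40}{19}(n+1)$. □

# Chapter 4. Applications

## 4.1 Side information on $L$ and $D$

Let $\ell(S)$ be the supremum of the lengths of the chains in a nonempty set $S$. We apply Theorem 3.3.1 to constant functions $\Phi$.

**Corollary 4.1.1.** *A constant overhead on $S$ is attainable if and only if $\ell(S)<\infty$. In that case, the infimum of the attainable constants lies between $\ell(S)/(12\cdot72^{d/2})$ and $12\cdot8^{d/2}\ell(S)$.*

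**Example 4.1.2.** Let $S_\beta:=\{(L,D):L\ge1,\ a=L^\beta\}$, so that $\kappa=L^{1+\beta}$. For $\beta=-1$, every chain has length one. Otherwise $a=\kappa^{\beta/(1+\beta)}$.

If $\beta>0$ or $\beta<-1$, a chain of length $k$ satisfies $2^{(k-1)\beta/(1+\beta)}\le2$. Hence $\ell(S_\beta)\le2+1/\beta$. If $-1<\beta\le0$, the pairs with $\kappa=1,2,4,\dots$ form arbitrarily long chains. So a constant overhead is impossible exactly for $-1<\beta\le0$.

For $\beta>0$, the constant overhead cannot be reached by methods that are invariant under $f\mapsto\sigma f$, $\sigma>0$. This includes all methods that only compare function values. Indeed, such methods have the same overhead at $(L,a)$ and $(\sigma L,a/\sigma)$. Taking $\sigma=a$ would give a constant overhead on $S_0$.

**Example 4.1.3.** Let $\Phi$ be a nondecreasing function of $L\ge1$ alone. A multiple of $\Phi$ is attainable if and only if $\sum_k1/\Phi(2^k)<\infty$, whether $D$ is fixed or arbitrary.

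The condition is necessary because the pairs $(2^k,D)$ form chains. It is sufficient because every chain has $L_l/L_i\ge2^{l-i-1}$ for $i<l$, and thus at most two members with $L$ in any interval $[2^k,2^{k+1})$. Here sufficiency also follows from standard budget sharing. For large $L$, Horn's factor $L^{3d}$ can therefore be reduced to $\log L\,(\log\log L)^2$, but not to $\log L\,\log\log L$.

## 4.2 Small values of $\varrho$

By Theorem 2.2.1, a single class costs $O((L/\varrho)^d+DL^d\varepsilon^{-d/2}+1)$. Definition 1.2.1 ignores the first term. We now balance the two terms on the line $a=L$, where the asymptotic overhead is bounded.

Let $p\ge3$ be an integer and $K:=4^p$. The specification $P_K$ has the requirements

$$L=a=2^{p-u},\qquad\varrho=L/K,\qquad\varepsilon=L^3/K^2\qquad(u=1,\dots,p).$$

Each of them alone can be met with $O(K^d)$ calls.

**Theorem 4.2.1.** *The least cost of meeting $P_K$ is of exact order $K^d\log\log K$, with constants depending only on $d$. This holds for deterministic and for randomized methods.*

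*Proof. Lower bound.* Take the values $u\in\{1,3,9,\dots\}$ with $u\le p$, and number them by increasing $L$. We apply Lemma 3.2.2 with $\varepsilon_i:=4L_i^3/K^2\le\varrho_i$.

Then $t_i=2\cdot4^{-u_i}$, which gives (S1). For $l<i$ we have $u_l\ge3u_i$. So $\varrho_l\le2^{p-3u_i}/K=\varepsilon_i/4$, which gives (S2). Condition (S3) holds since $K\ge32$ and $L_*\ge1$. Finally, $L_it_i/\varepsilon_i=K/2$. A method of cost $n$ that meets $P_K$ has errors at most $\varepsilon_i/4$, and therefore

$$2(n+1)>(1+\lfloor\log_3p\rfloor)\,\lfloor K/24\rfloor^d .$$

*Upper bound.* We run $U(P_K)$ and use the notation of Chapter 2, with $L_j=2^{p-u_j}$. The steps with $h_j>1/(2K)$ contribute at most $2(2K)^d$ to $\sum m_j$.

For the other steps put $x_j:=2L_j^2/(K^2h_j)$. Test (a) gives $x_j<1$, and (2.1) with $l=j$ gives $m_j\le x_j^{d/2}K^d$. While $u_j$ stays fixed, $x_j$ doubles in each step.

Fix $r\ge0$. Consider those of these steps for which $2^r\le u_j<2^{r+1}$, and let $l$ be the last one. Then $u_j\le u_l\le2u_j-1$. There are two cases.

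- If $2L_jh_j\le L_l/K$, then (2.1) gives $m_j\le(2^{u_j-u_l}x_j)^{d/2}K^d$.
- Otherwise $x_j<4L_j^3/(KL_l)=2^{2+u_l-3u_j}\le2^{1-u_j}$.

In each case we sum first over the steps with a fixed $u_j$ and then over $u_j$. Both sums are geometric, and the result is at most $c^2K^d$. There are at most $1+\log_2p$ values of $r$. □

## 4.3 An inexact exponent

The bounded overhead in Example 4.1.2 depends on knowing the exponent $d/2$ exactly. We consider the bound

$$\Delta(Y_n,F^\gamma_{L,D,\varrho})^{1-\gamma}\le C\,L\,(D/n)^{1/d}\qquad\text{for }n\ge n_0(L,D,\varrho,\gamma). \tag{4.1}$$

For $\gamma=1/2$ it describes the constant overhead $C^d$.

**Theorem 4.3.1.** *Let $I\subset(0,1)$ be a compact interval of positive length, and let $\log L$ be unbounded on $S$. There is no $C>0$ for which methods $Y_n$ of cost at most $n$, deterministic or randomized, satisfy (4.1) for all $(L,D)\in S$, $\varrho>0$ and $\gamma\in I$.*

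*Proof.* Assume the contrary, and let $k\in\mathbb N$. Choose $k$ pairs in $S$ such that $(L_{i+1}/L_i)^{\gamma/(1-\gamma)}\ge3$ for all $\gamma\in I$. Choose a common $\varrho$ such that (S3) holds for all exponents in $I$.

Let $G_N$ be the set of $\gamma\in I$ for which the inequality in (4.1) holds for these $k$ pairs and all $n\ge N$. The sets $G_N$ cover $I$. By Baire's theorem, the closure of some $G_N$ has an interior point $\gamma$. Put

$$\varepsilon_i:=(3CL_in^{-1/d})^{1/(1-\gamma)}.$$

The solution $\gamma'$ of $D_i^{1/d}\varepsilon_i^{\gamma'}=\varepsilon_i^\gamma$ tends to $\gamma$ as $n\to\infty$. So for large $n$ it lies in the closure of $G_N$. We can therefore choose $\gamma_i=\gamma_i(n)\in G_N$ such that

$$\gamma_i\to\gamma,\qquad t_i=D_i^{1/d}\varepsilon_i^{\gamma_i}\sim\varepsilon_i^\gamma .$$

The ratios $\varepsilon_i/\varepsilon_l$ do not depend on $n$. Hence $\lim t_{i+1}/t_i\ge3$ and $\phi_l(t_i)=\varepsilon_l(t_i/t_l)^{1/\gamma_l}\sim\varepsilon_i$. So (S1), (S2) and $\varepsilon_i\le\varrho$ hold for large $n$. Furthermore,

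$$\frac{L_it_i}{\varepsilon_i}\sim\frac{n^{1/d}}{3C},\qquad\varepsilon_i^{1-\gamma_i}=\frac{D_i^{1/d}\varepsilon_i}{t_i}\sim3C\,L_i(D_i/n)^{1/d}.$$

By the second relation and (4.1), the error on the $i$-th class is less than $\varepsilon_i/2$ for large $n$. Lemma 3.2.2 and the first relation now give $k\le2(36C)^d$. This is false for large $k$. □
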